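# STRADU: STRATIFIED DYNAMIC UPDATE AND THE MINIMAX RATE OF SPARSE FINE-TUNING WITH MASK REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic sparse fine-tuning occasionally computes a dense gradient, chooses a small mask, and trains on that mask until the next refresh. We determine the best error that any such scheme can guarantee on convex losses. Consider $T$ refreshes, masks of size $k$, and $M$ masked steps per refresh. If the loss on $\mathbb R^d$ is $L$-smooth in the $\ell_1$ norm, has a minimizer within $\ell_1$ distance $R$ of the start, and $d\ge64kT$, then the minimax error is
$$LR^2\cdot\min\Big\{\frac1T,\ \frac{\log^2d}{T^3}+\frac1{kT}+\frac{\log d}{(MT)^2}\Big\}$$
up to a factor $O(\log^3(2kMT))$. The upper bound is attained by a new method, **STRA**tified **D**ynamic **U**pdate (STRADU), which combines the Gauss–Southwell coordinate with a reweighted random sample. Top-$k$ selection, and every deterministic method, has worst-case error $\Omega(LR^2/T)$ for all $k$ and $M$. Up to logarithms, STRADU reaches error $\varepsilon LR^2$ with $\varepsilon^{-1/3}$ dense gradients, where Top-$k$ needs $\varepsilon^{-1}$ and optimal full-parameter training needs $\varepsilon^{-1/2}$. The same run uses an optimal number of steps and changes an optimal number of parameters.

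## 1 INTRODUCTION

Selective fine-tuning adapts a pretrained model by changing few of its weights. A recent example is GASDU (Anonymous, n.d.). It computes a dense gradient once every $M$ steps, keeps the $k$ largest coordinates, and computes only those partial derivatives in between. Its authors ask how the refresh frequency and the mask size should scale with the budget.

Their analysis bounds progress by a retention factor, the fraction of the squared gradient norm that lies on the mask. This factor is observed during the run and can be as small as $k/d$ even at a refresh. The analysis also treats mask reuse only as a loss of retention. It therefore leaves three questions open. What error is attainable with a given budget? Is Top-$k$ the right mask? How many dense gradients can reuse replace?

We answer these questions for convex losses with exact gradients. We introduce STRADU, which sorts the coordinates by gradient score, keeps the first, and samples one from each quantile of a weight distribution. When training on the mask fails to reduce the loss, the next dense gradient is used to improve the weights. As in GASDU, coordinates outside the mask never change.

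We prove the upper bound in the abstract (Theorem 4.2) and a nearly matching lower bound for all randomized methods (Theorem 4.4). Its three terms measure three resources: the number $T$ of dense gradients, the number $kT$ of coordinates that can be changed, and the number $MT$ of steps. We also prove that no choice of mask size, refresh period or inner optimizer improves the $1/T$ barrier for Top-$k$ (Theorem 4.5).

| Scheme | Dense gradients for error $\varepsilon LR^2$ |
|---|---|
| Top-$k$ or deterministic masks, any $k,M$ | $\Omega(\varepsilon^{-1})$ |
| Optimal full-parameter first-order method | $\tilde\Theta(\varepsilon^{-1/2})$ |
| Optimal mask reuse (STRADU) | $\tilde\Theta(\varepsilon^{-1/3})$ |

Table 1: Worst-case costs in high dimension. Tildes hide logarithmic factors.

## 2 RELATED WORK

*Greedy methods* have dimension-free guarantees in $\ell_1$ geometry. These include linear rates for Gauss–Southwell (Nutini et al., 2015; Karimi et al., 2016) and the $1/T$ rate of Frank–Wolfe, whose sparsity is optimal (Jaggi, 2013). Ding et al. (2020) select $k$ vertices per iteration. *Accelerated methods* attain $\tilde O(1/T^2)$ with dense updates, and Guzmán & Nemirovski (2015) show that this is essentially optimal under $\ell_1$ smoothness. A $1/T^3$ rate on the $\ell_1$ ball was recently obtained for quadratics (Ouyang, 2026) and for functions smooth in the Euclidean norm (Loginov et al., 2026). The Euclidean smoothness constant can be $d$ times our $L$. Garber (2026) rules out acceleration when the feasible set is accessed only through sparse projections, which is a different oracle from ours.

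*Pass-efficient methods* are the closest precedent. Carmon et al. (2021) minimize a maximum of Lipschitz convex functions to accuracy $\delta$ in an optimal $\tilde\Theta(\delta^{-2/3})$ passes, sampling from softmax weights between passes. For least squares, duality with $\delta=\sqrt\varepsilon$ already suggests the exponent $1/3$. Their argument is Euclidean, whereas the conjugate of a general loss here is strongly convex only in $\ell_\infty$. It also does not treat masked updates.

Several of our tools are borrowed. Reweighted sampling follows Clarkson (1995). The split between greedy steps and weight updates follows the width reduction of Christiano et al. (2011), and the terms *serious* and *null* come from bundle methods. We use balanced sampling (Deville & Tillé, 2004), offset Rademacher processes (Liang et al., 2015), and accumulative regularization (Lan et al., 2023). Our lower bound in $MT$ combines the geometry of Guzmán & Nemirovski with random signs and offsets, a device that also appears in Obozov & Gasnikov (2026).

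**Positioning of STRADU.** To our knowledge, this is the first minimax characterization in $T$, $k$ and $M$ jointly. It is also the first method that improves the exponent $1/2$ in the number of dense gradients for all $\ell_1$-smooth convex losses. Dense gradients alone cannot give this improvement, so it is due to the masked steps.

## 3 METHOD

Let $x\in\mathbb R^d$ be the change from the pretrained weights, and let $f(x)$ be the loss. All budgets are positive integers.

**Definition 3.1.** A *$(T,k,M)$-method* starts at $x=0$ and runs $T$ periods. In each period it

1. observes $f(x)$ and $\nabla f(x)$ (a *refresh*);
2. chooses a mask $S\subseteq[d]$ with $|S|\le k$;
3. observes $f(y)$ and $(\partial_if(y))_{i\in S}$ at up to $M$ adaptively chosen points $y$ that agree with $x$ outside $S$;
4. moves to a point that agrees with $x$ outside $S$.

It returns its final point $x_T$. Computation, memory and randomization are unrestricted.

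GASDU with exact gradients is such a method. To describe STRADU, rescale so that $L=R=1$. Write $\mathcal B$ for the unit $\ell_1$ ball, $f^*=\min_{\mathcal B}f$, and $\ell=\log(2d)$. The $2d$ vertices $\pm e_i$ of $\mathcal B$ are called *atoms*.

**Stages.** For $\varepsilon=\frac14,\frac18,\dots$, one stage reduces the error from $2\varepsilon$ to $\varepsilon$. It uses a sample size $m$, a step size $\tau=1/N$, and a weight rate $\eta$. For $k\ge250$, the *sampling schedule* is
$$m=\Big\lfloor\frac k{250}\Big\rfloor,\qquad N=C_1\max\Big\{\Big(\frac{\ell^2}\varepsilon\Big)^{1/3},\ \frac1{m\varepsilon},\ \frac1M\sqrt{\frac\ell\varepsilon}\Big\},\qquad\eta=\frac\ell{N\varepsilon},\tag{1}$$
where $C_1$ is a large absolute constant. The *greedy schedule* is $m=1$, $N=8/\varepsilon$, $\eta=1/(2\varepsilon)$.

**Stratified mask.** Each atom $s$ has a positive weight $z(s)$ and a score $v(s)=\eta\langle\nabla f(x),x-s\rangle$. Arrange the atoms along $[0,1]$ in decreasing order of score, with lengths proportional to their weights. Let $s_0$ be the first atom, which lies on a Gauss–Southwell coordinate. Independently for $j=1,\dots,m$, let $s_j$ be the atom at a uniform point of $(\frac{j-1}m,\frac jm)$. The method uses $s_0,\dots,s_{m-1}$, and $s_m$ appears only in the analysis.

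**Masked steps.** Moving from $x$ toward an atom would shrink every nonzero coordinate of $x$. We instead subtract a multiple of a sparse random proxy $\hat x$ of $x$, constructed in Lemma A.1. The mask is the union of the supports of $\hat x,s_0,\dots,s_{m-1}$. The masked steps approximately solve
$$\min_{p\in[0,3]^m}\ \frac\eta\tau f(x(p))+\frac1{4m}\sum_{j=0}^{m-1}(p_j-1)^2,\qquad x(p)=x+\frac\tau m\sum_{j=0}^{m-1}p_j(s_j-\hat x).\tag{2}$$

**Algorithm 1** STRADU

Use the first period to move to an atom minimizing $\langle\nabla f(0),s\rangle$. At the start of each stage set $z\equiv1$. Then repeat the following *round*.

1. Refresh at $x$. If $v(s_0)\le\eta\varepsilon$, end the stage. Otherwise draw $\hat x$.
2. If $v(s_0)>\frac12$, set $x'=x+\min\{\tau,\frac1{8\eta}\}(s_0-\hat x)$.
3. Otherwise draw the stratified mask, solve (2) as in Lemma A.3, and set $x'=x(p)$.
4. Move to $x'$ and refresh, obtaining $g'=\nabla f(x')$. If $f(x')\le f(x)-\tau\varepsilon/8$, set $x\leftarrow x'$ (a *serious step*).
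5. Otherwise return to $x$ (a *null step*) and compute
$$w(s)=\eta\langle g',x-s\rangle,\qquad D=f(x)-f(x')-\langle g',x-x'\rangle,\qquad b=\max\{1,\max_sw(s)\},$$
$$z^+(s)=z(s)\exp\big((w(s)+\eta D-\eta\varepsilon)/b\big).$$
If $\sum z^+<\sum z$, set $z\leftarrow z^+$. If now $\sum z<1$, end the stage.

**Cost and memory.** A round takes at most two periods, both with the same mask. The masked steps keep $O(k)$ numbers of optimizer state. Unlike GASDU, the method also stores a dense vector $z$, which is accessed only at refreshes.

## 4 THEORETICAL ANALYSIS

We first state the guarantee for STRADU and then show that it is nearly optimal. Throughout, $c$ and $C$ are positive absolute constants.

### 4.1 Convergence Analysis

**Condition 4.1.** The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1$ for all $x,y$.

Every convex function that is $L$-smooth in the Euclidean norm satisfies this condition. Define
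$$\Phi=\min\Big\{\frac1T,\ \frac{\ell^2}{T^3}+\frac1{kT}+\frac\ell{(MT)^2}\Big\}.$$

**Theorem 4.2** (Convergence of STRADU). *For all $T,k,M,d$ and $L,R>0$, there is a $(T,k,M)$-method such that every $f$ satisfying Condition 4.1 has*
$$f(x_T)-\min_{\|u\|_1\le R}f(u)\le CLR^2\,\Phi,$$
*both in expectation and with probability at least $1-2e^{-T/16}$.*

*Proof.* See Appendices A.1–A.4. □

**Corollary 4.3** (Linear Rate). *Suppose also that $\|\nabla f(x)\|_\infty^2\ge2\mu_1(f(x)-\inf f)$ for all $x$, and let $\kappa=L/\mu_1$. Given $L$, $\mu_1$ and $\Delta\ge f(0)-\inf f$, restarted STRADU reaches error $2^{-J}\Delta$ after an expected number of refreshes at most*
$$CJ\Big((\kappa\ell^2)^{1/3}+\frac\kappa k+\frac{\sqrt{\kappa\ell}}M\Big).$$

*Proof.* See Appendix A.4. □

Under this Polyak–Łojasiewicz condition, the classical Gauss–Southwell bound is $O(J\kappa)$ (Karimi et al., 2016).

### 4.2 Lower Bounds

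**Theorem 4.4** (Minimax Lower Bound). *Let $d\ge64kT$. For every $(T,k,M)$-method there is an $f$ satisfying Condition 4.1, with a global minimizer of $\ell_1$ norm at most $R$, such that*
$$\mathbb Ef(x_T)-\min f\ge\frac{cLR^2\,\Phi}{\log^3(2kMT)}.$$

*Proof.* See Appendix A.5. □

**Theorem 4.5** (Top-$k$ and Deterministic Methods). *Let $d\ge2kT$. Suppose that a $(T,k,M)$-method is deterministic, or always selects $k$ largest-magnitude coordinates of the refreshed gradient. Then some $f$ in the class of Theorem 4.4 has $f(x_T)-\min f\ge LR^2/(32T)$.*

*Proof.* See Appendix A.6. □

**Overall Interpretation.** Ignore logarithms and consider error $\varepsilon LR^2$ in high dimension. The optimal number of refreshes is
$$T\approx\varepsilon^{-1/3}+\frac1{k\varepsilon}+\frac1{M\sqrt\varepsilon}.$$
The smallest budgets that give $T\approx\varepsilon^{-1/3}$ are $k\approx T^2$ and $M\approx\sqrt T$. They give $MT\approx\varepsilon^{-1/2}$ steps, as in accelerated full-parameter training, and change $kT\approx\varepsilon^{-1}$ coordinates, which is the optimal sparsity. The total number of partial derivatives is $\tilde O(d\varepsilon^{-1/3}+\varepsilon^{-7/6})$, compared with $\tilde O(d\varepsilon^{-1/2})$ for dense acceleration. For given $k\ge T$, longer reuse helps until $M\approx\min\{\sqrt T,\sqrt{k/T}\}$.

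## 5 CONCLUSION

We characterized the trade-off between refreshes, mask size and reuse for smooth convex losses, up to logarithms of the budgets. With randomized selection, reuse lowers the required number of dense gradients below that of any full-parameter first-order method. With Top-$k$ selection it cannot do so. These are worst-case results for exact gradients. The constants are large, and we make no empirical claim about language models. It remains open whether the same rate is possible without storing a dense weight vector.

## REFERENCES

Anonymous. GASDU: Gauss–Southwell dynamic update for efficient LLM fine-tuning. Manuscript under review, n.d.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

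P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 2004.

L. Ding, J. Fan, and M. Udell. $k$FW: A Frank–Wolfe style algorithm with stronger subproblem oracles. arXiv:2006.16142, 2020.

D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.

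G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

T. Loginov, A. Gasnikov, Y. Dorn, et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.

M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

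## A DEFINITIONS AND PROOFS

Replacing $f$ by $f(Rx)/(LR^2)$, we take $L=R=1$. Within a stage put
$$A=\eta/\tau,\qquad a=\eta\varepsilon,\qquad\beta=\eta\tau.$$
For sufficiently large $C_1$, both schedules satisfy
$$\tau\le1/8,\qquad a\beta\le1/32.\tag{A.1}$$
The sampling schedule also satisfies
$$\beta\le2^{-13}ma,\qquad\beta\le c_0M^2,\tag{A.2}$$
where $c_0$ is the absolute constant of Lemma A.3. The greedy schedule has $a=1/2$, so it never reaches line 3.

### A.1 Sparse Proxy and Gradient Drift

Fix $x\in\mathcal B$ and $g=\nabla f(x)$.

**Lemma A.1** (Sparse Proxy). *From $x$ and $g$ one can draw a vector $\hat x$, supported within $\operatorname{supp}x$, such that:*

1. *$|\operatorname{supp}\hat x|\le3\tau|\operatorname{supp}x|+m+3$;*
2. *$\langle g,\hat x\rangle=\langle g,x\rangle$, $\|\hat x\|_1=\|x\|_1$, and $\|x-t\hat x\|_1=(1-t)\|x\|_1$ for $0\le t\le3\tau$;*
3. *$\hat x-x$ is a finite sum of bounded martingale differences $\xi_j$ with $\sum_j\mathbb E\|\xi_j\|_1^2\le4/m$.*

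*Proof.* For $i\in\operatorname{supp}x$ let $\pi_i=\min\{1,3\tau+m|x_i|\}$, and start from $q=\pi$. While four entries of $q$ lie in $(0,1)$, choose a nonzero direction on these entries that preserves the three sums
$$\sum_iq_i,\qquad\sum_iq_i|x_i|/\pi_i,\qquad\sum_iq_ig_ix_i/\pi_i.$$
The line in this direction meets the unit cube in a segment. Move to one of its endpoints, with probabilities that make the mean displacement zero. Each move makes another entry integral, so the process stops with at most three fractional entries. Set $\hat x_i=q_ix_i/\pi_i$.

The first preserved sum gives part 1. The other two, together with $0\le tq_i/\pi_i\le1$, give part 2. Each increment of $\hat x$ has at most four nonzero entries. By orthogonality of martingale differences,
$$\sum_j\mathbb E\|\xi_j\|_1^2\le4\sum_i\operatorname{Var}\hat x_i\le4\sum_{i:\pi_i<1}\frac{x_i^2}{\pi_i}\le\frac4m.\qquad\square$$

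Part 2 implies that the points $x'$ in lines 2 and 3 lie in $\mathcal B$. Now define
$$D(y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0.$$

**Lemma A.2** (Gradient Drift). *For every $y$, $\|\nabla f(y)-g\|_\infty^2\le2D(y)$. If $u=\sum_j\xi_j$ is a finite sum of bounded martingale differences and $\lambda>0$, then*
$$\mathbb E\sup_y\big[\langle\nabla f(y)-g,u\rangle-\lambda D(y)\big]\le\frac1{2\lambda}\sum_j\mathbb E\|\xi_j\|_1^2.$$

*Proof.* Let $F(u)=f(x+u)-f(x)-\langle g,u\rangle$. The tangent inequality at $y$, evaluated at $x+u$, gives
$$\langle\nabla f(y)-g,u\rangle\le D(y)+F(u)\qquad\text{for all }u.$$
Since $F(u)\le\frac12\|u\|_1^2$, optimizing over $u$ proves the first claim. The same inequality bounds the supremum in the second claim by $\lambda F(u/\lambda)$. Add the increments one at a time, using $F(u+\xi)\le F(u)+\langle\nabla F(u),\xi\rangle+\frac12\|\xi\|_1^2$. The linear terms have mean zero, and $F(0)=0$. □

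### A.2 Analysis of the Masked Steps

Define
$$\varphi(t)=\max_{0\le p\le3}\Big\{pt-\frac{(p-1)^2}4\Big\}=\begin{cases}-1/4,&t\le-1/2,\\t+t^2,&-1/2\le t\le1,\\3t-1,&t\ge1.\end{cases}$$
This function is convex, nondecreasing and 3-Lipschitz, and its derivative is 2-Lipschitz. Also $\varphi(0)=0$, and $\varphi(t)\ge e^t-1$ for $t\le1$.

**Lemma A.3.** *There is an absolute $c_0>0$ with the following property. If $\beta\le c_0M^2$, then $M$ masked gradients suffice to find $p\in[0,3]^m$ such that $x'=x(p)$ and $g'=\nabla f(x')$ satisfy*
$$\frac1m\sum_{j=0}^{m-1}\varphi\big(\eta\langle g',\hat x-s_j\rangle\big)\le A\langle g',x-x'\rangle.\tag{A.3}$$

*Proof.* Give $\mathbb R^m$ the inner product $\frac1m\sum_jp_jq_j$ and its norm $\|\cdot\|$. Write (2) as $H+\psi$, where $H(p)=Af(x(p))$ and $\psi$ includes the box constraint. Then
$$\nabla H(p)_j=\eta\langle\nabla f(x(p)),s_j-\hat x\rangle,$$
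which requires one masked gradient. Since $\|s_j-\hat x\|_1\le2$ and $\|x(p)-x(q)\|_1\le2\tau\|p-q\|$, this gradient is Lipschitz with constant $\Lambda=4\beta$. Let $p^*$ solve (2), and put $p^0=\mathbf1$ and $r_0=\|p^*-p^0\|$.

**Step 1: A small subgradient.** We find a point $p$ at which $H+\psi$ has a subgradient $\zeta$ with $\|\zeta\|\le r_0/4$.

We use two standard facts about minimizing $H$ plus a closed convex function, starting at distance $r$ from a minimizer. First, $n$ steps of FISTA give objective error at most $2\Lambda r^2/n^2$ (Beck & Teboulle, 2009). Second, one proximal gradient step $q\mapsto q^+$ of size $1/\Lambda$ moves at most $2r$, by nonexpansiveness. It yields the subgradient $\nabla H(q^+)-\nabla H(q)-\Lambda(q^+-q)$ at $q^+$, of norm at most $\Lambda\|q^+-q\|\le2\Lambda r$.

If $\Lambda\le1/8$, one proximal gradient step suffices. Otherwise, following Lan et al. (2023), let $\nu_i=4^{i-1}/20$, and let $I$ be the first index with $\nu_I\ge\Lambda$. Put $H_0=H+\psi$ and
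$$H_i=H_{i-1}+\tfrac{\nu_i}2\|\cdot-p^{i-1}\|^2,\qquad1\le i\le I.$$
Obtain $p^i$ from $p^{i-1}$ by $\lceil16\sqrt{\Lambda/\nu_i}\rceil$ FISTA steps on $H_i$, with $H$ as the smooth part. Let $r_i$ be the distance from $p^i$ to the minimizer of $H_i$.

Comparing the values of $H_i$ at the minimizers of $H_i$ and $H_{i-1}$ shows that the former is within $r_{i-1}$ of $p^{i-1}$. The FISTA bound and $\nu_i$-strong convexity then give $r_i\le r_{i-1}/8$.

Let $p$ be one proximal gradient step on $H_I$ from $p^I$. For each $i$,
$$\|p-p^{i-1}\|\le2r_I+\sum_{j=i}^I(r_{j-1}+r_j)\le2r_{i-1}.$$
Subtracting the gradients of the added quadratics gives $\zeta\in\partial H_0(p)$ with
$$\|\zeta\|\le2\nu_Ir_I+2\sum_i\nu_ir_{i-1}\le r_0/80+r_0/5\le r_0/4.$$
The total number of gradients is at most $\max\{1,C\sqrt\Lambda\}$, which is at most $M$ for small $c_0$.

**Step 2: Conjugacy.** Since $H_0$ is $\frac12$-strongly convex, $\|p-p^*\|\le2\|\zeta\|$. Hence $\|p-\mathbf1\|\ge r_0-2\|\zeta\|\ge2\|\zeta\|$.

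Put $\hat w_j=\eta\langle g',\hat x-s_j\rangle$. The inclusion $\hat w+\zeta\in\partial\psi(p)$ says that $p_j$ attains the maximum defining $\varphi(\hat w_j+\zeta_j)$, so $p_j=\varphi'(\hat w_j+\zeta_j)$. Therefore
$$\varphi(\hat w_j)\le\varphi(\hat w_j+\zeta_j)-p_j\zeta_j+\zeta_j^2=p_j\hat w_j-\tfrac14(p_j-1)^2+\zeta_j^2.$$
The last two terms together have nonpositive average, and $\frac1m\sum_jp_j\hat w_j=A\langle g',x-x'\rangle$. □

### A.3 Progress in a Null Step

The next lemma transfers (A.3) from the sampled atoms to the whole weight distribution. Since $x'$ depends on the sample, the comparison must be uniform over all possible $x'$.

**Lemma A.4.** *Suppose that a round executes line 3. Conditionally on the previous rounds, with probability at least $1/2$ it either makes a serious step or decreases $\log\sum z$ by at least $a/2$.*

*Proof.* Let $\mathbb E_z$ denote averaging under the normalized weights. Let $\hat{\mathbb E}_0$ average over $s_0,\dots,s_{m-1}$, and $\hat{\mathbb E}_1$ over $s_1,\dots,s_m$. Thus $\hat{\mathbb E}_1$ is unbiased for $\mathbb E_z$. Every score in the $j$th stratum is at most $v(s_{j-1})$, so for every sample
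$$\mathbb E_z\varphi(v)\le\hat{\mathbb E}_0\varphi(v).\tag{A.4}$$
For $y\in\mathcal B$ put
$$w_y(s)=\eta\langle\nabla f(y),x-s\rangle,\qquad\chi_y=\varphi(w_y)-\varphi(v),\qquad\Gamma_y=AD(y).$$
Since $\eta^2/A=\beta$, Lemma A.2 gives
$$|w_y(s)-v(s)|\le\sqrt{8\beta\Gamma_y}.\tag{A.5}$$

**Step 1: Uniform error bounds.** Define
$$X_1=\sup_{y\in\mathcal B}\big[3\eta\langle\nabla f(y)-g,x-\hat x\rangle-\Gamma_y/8\big],\qquad X_2=\sup_{y\in\mathcal B}\big[(\mathbb E_z-\hat{\mathbb E}_1)\chi_y-\Gamma_y/8\big].$$
Both are nonnegative, as $y=x$ shows. Lemmas A.1 and A.2 give $\mathbb EX_1\le144\beta/m$.

For $X_2$ we use the contraction inequality with an offset (Meir & Zhang, 2003). For independent uniform signs $\sigma_j$, $K$-Lipschitz functions $\varphi_j$, and bounded functions $u_j$ and $o$, it states that
$$\mathbb E\sup_y\Big[\sum_j\sigma_j\varphi_j(u_j(y))+o(y)\Big]\le\mathbb E\sup_y\Big[K\sum_j\sigma_ju_j(y)+o(y)\Big].$$
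Symmetrize with independent copies of the $s_j$, apply this inequality, and then apply Lemma A.2 conditionally on the $s_j$:
$$\begin{aligned}\mathbb EX_2&\le2\,\mathbb E\sup_y\Big[\frac1m\sum_{j=1}^m\sigma_j\chi_y(s_j)-\frac{\Gamma_y}{16}\Big]\\&\le2\,\mathbb E\sup_y\Big[\Big\langle\nabla f(y)-g,\frac{3\eta}m\sum_{j=1}^m\sigma_j(x-s_j)\Big\rangle-\frac A{16}D(y)\Big]\le\frac{576\beta}m.\end{aligned}$$
By Markov's inequality, $X_1+X_2\le1440\beta/m$ with probability at least $1/2$. Assume that this holds and that the step is null.

**Step 2: From the mask to all atoms.** Take $y=x'$ and drop that subscript. In a null step,
$$A\langle g',x-x'\rangle=A(f(x)-f(x'))-\Gamma\le a/8-\Gamma.$$
By Lemma A.1, $w(s_j)-\hat w_j=\eta\langle g'-g,x-\hat x\rangle$. Since $\varphi$ is nondecreasing and 3-Lipschitz, (A.3) gives
$$\hat{\mathbb E}_0\varphi(w)\le a/8-\Gamma+X_1+\Gamma/8.$$
By (A.5),
$$(\hat{\mathbb E}_1-\hat{\mathbb E}_0)\chi=\frac{\chi(s_m)-\chi(s_0)}m\le\frac{6\sqrt{8\beta\Gamma}}m\le\frac\Gamma8+\frac{576\beta}m.$$
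Combining these bounds with (A.4) and (A.2) yields
$$\begin{aligned}\mathbb E_z\varphi(w)&\le\hat{\mathbb E}_0\varphi(w)+(\mathbb E_z-\hat{\mathbb E}_1)\chi+(\hat{\mathbb E}_1-\hat{\mathbb E}_0)\chi\\&\le\frac a8-\frac{5\Gamma}8+\frac{2016\beta}m\le\frac{3a}8-\frac{5\Gamma}8.\end{aligned}$$

**Step 3: The weight update.** Since $w/b\le1$ and $b\ge1$, the properties of $\varphi$ give
$$\log\mathbb E_ze^{w/b}\le\mathbb E_z\varphi(w/b)\le\mathbb E_z\varphi(w)/b.$$
Also $\eta D=\tau\Gamma\le\Gamma/8$. Therefore
$$\log\frac{\sum z^+}{\sum z}\le-\frac{a+\Gamma}{2b}.$$
If $b=1$, we are done. If $b>1$, then $v\le1/2$ and (A.5) give $1<b\le\frac12+\sqrt{8\beta\Gamma}$. Hence $32\beta\Gamma>1$ and $b\le\sqrt{32\beta\Gamma}\le32\beta\Gamma$. By (A.1), $\Gamma/b\ge1/(32\beta)\ge a$. □

### A.4 Convergence Analysis

*Proof of Theorem 4.2.* Let $x^*$ minimize $f$ on $\mathcal B$. After the first period,
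$$f(x)\le f(0)+\langle\nabla f(0),x^*\rangle+\tfrac12\le f^*+\tfrac12.$$
The loss never increases from one round to the next. Assume for now that $k\ge250$.

**Step 1: A stage ends with error at most $\varepsilon$.** At line 1 this follows from $f(x)-f^*\le v(s_0)/\eta$. For line 5, write $x^*=\sum_s\lambda(s)s$ as a convex combination of atoms. In every null step, convexity gives
$$\sum_s\lambda(s)(w(s)+\eta D)=\eta\big(f(x)-f(x')-\langle g',x^*-x'\rangle\big)\ge\eta(f(x)-f^*).$$
While $f(x)-f^*>\varepsilon$, the sum $\sum_s\lambda(s)\log z(s)$ therefore stays nonnegative. Some weight is then at least 1, so line 5 does not end the stage.

**Step 2: Line 2 gives a serious step.** In this case $G=\langle g,x-s_0\rangle$ exceeds both $\varepsilon$ and $1/(2\eta)$. With $t=\min\{\tau,1/(8\eta)\}$, smoothness and (A.1) give
$$f(x)-f(x')\ge tG-2t^2\ge\frac{tG}2\ge\min\Big\{\frac{\tau\varepsilon}2,\frac1{32\eta^2}\Big\}=\frac{\tau\varepsilon}2.$$

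**Step 3: Mask size.** A stage starts with error at most $2\varepsilon$, so it has at most $16N$ serious steps. Each adds at most $m$ nonzero coordinates. Between stages $N$ grows by a factor of at least $2^{1/3}$, so its values through the current stage sum to at most $5N$. Thus $|\operatorname{supp}x|\le1+80mN\le81mN$. By Lemma A.1, every mask has at most $245m+3\le k$ coordinates.

**Step 4: Counting rounds.** Consider the sampling schedule, where $a=\ell/N$. Call a round *successful* if it ends the stage, is serious, or decreases $\log\sum z$ by at least $a/2$. Since $\log\sum z$ starts at $\ell$ and never increases, a stage has at most $18N+2<19N$ successful rounds. Stage $\varepsilon$ is therefore complete once the total number of successes reaches $95N(\varepsilon)$.

The budget allows $r=\lfloor(T-1)/2\rfloor$ rounds. By Step 2 and Lemma A.4, each succeeds with conditional probability at least $1/2$. Comparison with a binomial variable and Hoeffding's inequality give at least $r/4$ successes, except with probability $e^{-r/8}\le2e^{-T/16}$. On this event every stage with $380N(\varepsilon)\le r$ is complete. Inverting (1) bounds the error by
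$$C\Big(\frac{\ell^2}{T^3}+\frac1{kT}+\frac\ell{(MT)^2}\Big).$$
The initial bound $1/2$ covers the case in which no stage qualifies. It also gives the bound in expectation, since $e^{-T/16}\le C\ell^2/T^3$.

Under the greedy schedule, every round is serious or ends the stage. The same count gives error $C/T$ surely. We use whichever schedule has the better bound.

Finally, if $k<250$, then $\Phi\ge1/(250T)$ and we use the greedy schedule. Its step is computed from one dense gradient and changes at most 250 coordinates. It can therefore be carried out over 250 periods. □

*Proof of Corollary 4.3.* Consider Gauss–Southwell with step size $1/L$, started from a point of error at most $\Delta$. Let $\Delta_t$ and $g_t$ be its errors and gradients. Then $\Delta_t-\Delta_{t+1}\ge\|g_t\|_\infty^2/(2L)$, so $\kappa\ge1$ unless $f$ is constant, and
$$\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\ge\sqrt{\mu_1/8}\;\|g_t\|_\infty/L.$$
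This path converges to a minimizer and has $\ell_1$ length at most $R=\sqrt{8\Delta/\mu_1}$.

Run STRADU centered at the given point with this radius, through the first stage with $\varepsilon\le1/(16\kappa)$. The error is then at most $\Delta/2$. By Step 4, the expected number of periods is $O(N(\varepsilon))$. Repeat $J$ times, using the greedy schedule if $k<250$. □

### A.5 Minimax Lower Bound

**Lemma A.5** (Local Smoothing). *Let $y_0$ be a constant and let $y_1,\dots,y_P$ be affine functions on $\mathbb R^d$. Suppose that each variable occurs in at most $\omega\ge1$ of these pieces, with coefficients of magnitude at most $\delta$. Put $\gamma=8\delta^2(1+\log\omega)$, $q=2+\log\omega$, $q'=q/(q-1)$, and*
$$f(x)=\max_\lambda\Big\{\sum_t\lambda_ty_t(x)-\frac\gamma2\|\lambda\|_{q'}^2\Big\},$$
*where $\lambda$ ranges over probability vectors.*

1. *The function $f$ satisfies Condition 4.1 with $L=1$, and $\nabla f=\sum_t\lambda_t\nabla y_t$ at the unique maximizer.*
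2. *If $y_t(x)<\max_jy_j(x)-\gamma$, then $\lambda_t=0$. Deleting this piece changes neither $f(x)$ nor $\nabla f(x)$.*
3. *If $y_t(u)<y_0-\gamma$ for all $t\ge1$, then $u$ is a global minimizer, and $f(x)-f(u)\ge\max_ty_t(x)-y_0$ for all $x$.*

*Proof.* The function $\frac12\|\cdot\|_{q'}^2$ is $(q'-1)$-strongly convex in $\ell_{q'}$. Hence the maximizer is unique and is $(q-1)/\gamma$-Lipschitz as a function of $y$, from $\ell_q$ to $\ell_{q'}$. The coefficient matrix has $\ell_1\to\ell_q$ norm at most $\delta\omega^{1/q}$. Thus $L\le(q-1)\delta^2\omega^{2/q}/\gamma\le e^2/8<1$.

On the simplex, the partial derivatives of $\frac12\|\lambda\|_{q'}^2$ lie in $[0,1]$. Moving mass from a piece more than $\gamma$ below the maximum to a maximal piece would increase the objective. This proves part 2.

In part 3, part 2 gives $f(u)=y_0-\gamma/2$, while $f(x)\ge\max_ty_t(x)-\gamma/2$ for all $x$. □

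*Proof of Theorem 4.4.* We prove one bound for each term. For random instances we fix the method's random seed. Averaging then yields a single hard instance for the randomized method.

**Step 1: The term $1/(kT)$.** This is the standard sparsity bound (Jaggi, 2013). Take $f(x)=\frac12\|x-u\|_2^2$, where $u$ has $2kT$ entries equal to $1/(2kT)$ and all others zero. At least $kT$ of these entries are never selected. The error is at least $1/(8kT)$.

**Step 2: The term $\ell^2/T^3$.** Let
$$K=16k,\qquad h=\min\{T,\lfloor\log_K(d/(4T))\rfloor\}\ge1,\qquad n=\lceil4T/h\rceil,\qquad P=nh.$$
Then $4T\le P\le5T$ and $nK^h\le d$. Index $nK^h$ coordinates by $[n]\times[K]^h$ and ignore the rest. Draw independent uniform secret strings $\theta_1,\dots,\theta_n\in[K]^h$.

Number the pairs $(j,r)\in[n]\times[h]$ lexicographically by $t=1,\dots,P$. Let $I_t$ consist of the coordinates $(j,\theta)$ for which $\theta$ and $\theta_j$ agree in their first $r$ letters. Apply Lemma A.5 with $\omega=h$ to
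$$y_0=-\frac\delta n,\qquad y_t(x)=-\delta\sum_{i\in I_t}x_i-2\gamma t,\qquad\delta=\frac1{32nP(1+\log h)}.$$
The point $u=\frac1n\sum_je_{(j,\theta_j)}$ is a global minimizer, and $2\gamma P=\delta/(2n)$.

Call piece $t$ *touched* once a mask has met $I_t$. An untouched piece has value $-2\gamma t$. If one remains at the end, the error is at least
$$\frac\delta{2n}\ge\frac{h^2}{8000\,T^3(1+\log h)}.\tag{A.6}$$

We simulate the oracle by a guessing game. For each selected coordinate $(j,\theta)$, compare $\theta$ with $\theta_j$ from left to right, stopping at the first mismatch. A comparison with a letter not yet known is a *guess*. At each refresh, also reveal letter $r$ of $\theta_j$, where $(j,r)$ is the first untouched piece, if there is one.

The comparisons determine which sets $I_t$ contain each selected coordinate. They therefore determine all values $y_t$ at the query points, all losses, and all masked gradients. By part 2 of Lemma A.5, a dense gradient involves only the touched pieces and the first untouched piece. The prefixes defining these pieces are known. Thus the game determines every oracle answer.

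Given the history of the game, each unknown letter is uniform on its values not yet excluded. There are at most $kT$ wrong guesses, and so at most $kT+P$ guesses. Letters become known in three ways:

- At most $T$ are revealed at refreshes.
- At most $2kT/K=T/8$ are guessed after at least $K/2$ wrong guesses for that letter.
- Every other guess succeeds with conditional probability at most $2/K$. These give at most $2(kT+P)/K\le(T+P)/8$ letters in expectation.

The expected number of known letters is at most $5T/4+P/8\le7P/16$. Touching every piece requires knowing all $P$ letters. Hence (A.6) applies with probability at least $9/16$. Since $h\ge c\min\{T,\ell/\log(2kT)\}$, the expected error is at least
$$\frac c{\log^3(2kT)}\min\Big\{\frac1T,\frac{\ell^2}{T^3}\Big\}.$$
This proves the theorem if $\ell>T$. Assume from now on that $\ell\le T$.

**Step 3: The term $\ell/(MT)^2$.** Let $Q=(M+1)T+1\le3MT$. If $d<32Q$, then $d\ge64kT$ gives $k\le2M$, and also $\ell\le CMT$. In this case Step 1 already gives the required bound.

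Suppose that $d\ge32Q$. We allow the method $Q$ dense queries at arbitrary points, the last being its output. Put $h=\lfloor\log d/\log(32Q)\rfloor$, so that $1\le h\le Q$. Choose a power of two $n_0$ such that $n=hn_0$ lies in $[8Q,16Q]$, and a Hadamard matrix $U$ of order $n_0$. Let the columns of $V$ be all concatenations of $h$ columns of $\pm U$. There are $(2n_0)^h\le d$ of them, and we pad with zero columns.

For $\sigma\in\{\pm1\}^{n_0}$, the vector $U^\top\sigma/n_0^{3/2}$ has $\ell_1$ norm at most 1, and $U$ maps it to $\sigma/\sqrt{n_0}$. Thus $\sigma/\sqrt{n_0}$ is a convex combination of columns of $\pm U$. Taking products of such combinations, every $\sigma\in\{\pm1\}^n$ has a point $u\in\mathcal B$ with $Vu=-\sigma/\sqrt{n_0}$.

Apply Lemma A.5 with $\omega=n$ to
$$y_0=-2n\gamma,\qquad y_t(x)=\delta\sigma_t(Vx)_t-o_t,\qquad\delta=\frac1{24n\sqrt{n_0}(1+\log n)}.$$
Here the signs $\sigma_t$ and offsets $o_t\in[0,n\gamma]$ are independent and uniform. Since $\delta/\sqrt{n_0}=3n\gamma$, the point $u$ is a global minimizer.

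For a fixed $t$, consider the run with piece $t$ deleted. Let $x^1,\dots,x^Q$ be its queries, and let $\mu^r$ be the maximum of the remaining pieces at $x^r$. These are independent of $(\sigma_t,o_t)$. Let $\mathcal E_t$ be the event that $y_t(x^r)\ge\mu^r-\gamma$ for some $r$. The true run makes the same queries up to and including the first such $r$. Outside $\mathcal E_t$, the two runs agree entirely.

The probability that $y_t(x^r)\in[\mu^r-\gamma,\mu^r]$ for some $r$ is at most $Q/n$. On the rest of $\mathcal E_t$, piece $t$ is the unique maximum at some query of the true run. At most $Q$ pieces have this property. Hence $\sum_t\Pr(\mathcal E_t)\le2Q$, and some $t$ has $\Pr(\mathcal E_t)\le1/4$.

For this $t$, independence gives $\sigma_t(Vx^Q)_t\ge0$ with probability at least $1/2$. With probability at least $1/4$, the true output therefore has $y_t\ge-n\gamma$. Its error is then at least
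$$n\gamma=\frac h{72n^2(1+\log n)}\ge\frac{c\,\ell}{(MT)^2\log^2(2MT)}.$$
The largest of the three bounds is at least a third of their sum. □

Step 3 permits dense queries, so it also proves the full-parameter lower bound in Table 1 for randomized methods.

### A.6 Top-$k$ and Deterministic Methods

*Proof of Theorem 4.5.* For a set $G$ of coordinates, write $x[G]=\sum_{i\in G}x_i$.

For Top-$k$, take disjoint groups $G_1,\dots,G_{2T}$ of size $k$ and distinct numbers $u_j\in[\frac1{4T},\frac1{2T}]$. Let
$$f(x)=\frac12\sum_j(x[G_j]-u_j)^2.$$
This function satisfies Condition 4.1 with $L=1$ and vanishes at a point of $\mathcal B$. On an untouched group $G_j$, all $k$ partial derivatives equal $-u_j$. A Top-$k$ mask cannot meet two untouched groups, since it would have to contain all $k$ coordinates of the group with larger $u_j$. At least $T$ groups therefore stay untouched, and $f(x_T)\ge1/(32T)$.

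For a deterministic method, let $G_t$ be the set of coordinates first selected in period $t$. Answer its queries according to
$$f(x)=\frac14\Big[\sum_{t=1}^Tx[G_t]^2+\Big(1-\sum_ix_i\Big)^2\Big].$$
This is consistent, because a group not yet selected has sum zero and its square affects neither the value nor the gradient. The Hessian entries lie in $[0,1]$, so Condition 4.1 holds with $L=1$. Some coordinate $i$ is never selected, and $f(e_i)=0$. At $x_T$, the $T+1$ quantities being squared sum to 1. Cauchy–Schwarz gives $f(x_T)\ge1/(4(T+1))\ge1/(32T)$. □
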